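\documentclass[twocolumn,pra,aps]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The shareable quantum discord of a system is its entropy minus its subentropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum discord is at most the entropy $S(B)$ of the measured system, and a party that saturates this bound leaves $B$ uncorrelated with everyone else. We ask how close two or more parties can come to the bound at the same time. For every finite-dimensional state of $B$, with the other parties of arbitrary finite dimension, the supremum of their average discord is exactly $S(B)-Q(B)$, where $Q$ is the subentropy. This follows from a new inequality, $D(A|B)\le S(B)-Q(B)-\frac12 S(B|A)$, valid for all finite-dimensional bipartite states. We give its equality conditions and show that no other coefficient can replace $\frac12$. The same value $S(B)-Q(B)$ is the exact threshold above which discord guarantees distillable entanglement. We also obtain an optimal entropic no-hiding theorem: the Holevo informations of a channel and of its complement add up to at least twice the subentropy of the input.
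\end{abstract}

\maketitle

\section{Introduction}

Quantum discord is the part of the mutual information of a bipartite state that is lost when one side is measured~\cite{OZ,HV,Modi}. Unlike entanglement, it is present in separable states, and it does not obey the usual monogamy inequalities~\cite{SAPB}. In particular, when the same system $B$ is measured, $D(A|B)+D(C|B)$ can exceed $D(AC|B)$ even for pure tripartite states~\cite{RF}.

At its maximum, however, discord is exclusive. Xi, Lu, Wang and Li~\cite{Xi} characterized the states that saturate the bound $D(A|B)\le S(B)$, and showed that in these states $B$ is uncorrelated with everything outside $A$. A party that takes the whole of the bound thus leaves nothing for a second party. This suggests a question: how close to the bound can two parties come simultaneously? The trade-off $D(A|B)+J(C|B)\le S(B)$ of Ref.~\cite{Xi} does not settle it. That relation limits the classical correlation of $C$, which may be much smaller than its discord.

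In this paper, we answer the question for finite-dimensional systems. Fix the state of $B$ and let the other systems be arbitrary. Then the supremum of the average discord of $n$ parties is $S(B)-Q(B)$ for every $n\ge2$, where $Q$ is the subentropy. The second party therefore lowers the attainable value by exactly $Q(B)$, and further parties do not lower it at all. The main step is the bipartite inequality
\[
D(A|B)\le S(B)-Q(B)-\tfrac12 S(B|A).
\]
It also shows that discord above $S(B)-Q(B)$ implies distillable entanglement, and it gives the least total Holevo information that a channel and its complement can carry for a given input state.

The closest earlier result is due to Jozsa, Robb and Wootters~\cite{JRW}. They proved that the accessible information of an ensemble of pure states is at least the subentropy of its average, and that the Scrooge ensemble attains this value. In our language, this is the above inequality for a classical register $A$ that labels pure states of $B$. We use their ensemble to show optimality. What is new is the inequality for arbitrary states, including entangled ones, where there is no such ensemble to which their calculation applies. Hu and Fan~\cite{HF} bounded the shareability of discord through uncertainty relations, in terms of the conditional entropies of chosen measurements. The impossibility of hiding a state from both outputs of an isometry is well known~\cite{BP,Mask}. It has quantitative versions in terms of norms and fidelities~\cite{KSW,HW,LM}, and exact optima were recently found for qubit outputs~\cite{BL}. We are not aware of an earlier optimal entropic version.

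The paper is arranged as follows. Section~\ref{sec:review} collects definitions and known facts. In Sec.~\ref{sec:main}, we prove the bipartite inequality with its equality conditions, deduce the shareable amount of discord, and treat a measured qubit explicitly. We conclude in Sec.~\ref{sec:conclusion}.

\section{Review of quantum discord and subentropy}
\label{sec:review}

All Hilbert spaces are finite dimensional and all logarithms are natural. Let $\eta(x)=-x\ln x$. For a positive semidefinite matrix $Y$ of any trace, we write $H(Y)=\Tr\eta(Y)$. Thus the von Neumann entropy is $S(A)=H(\rho^A)$. The conditional entropy is $S(B|A)=S(AB)-S(A)$, and the mutual information is $I(A:B)=S(B)-S(B|A)$.

A positive operator valued measure (POVM) on $B$ gives outcome $y$ with probability $q_y$ and leaves $A$ in a state $\rho^A_y$. The classical correlation and the discord are~\cite{HV,OZ}
\begin{align}
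J(A|B)&=\max\Big[S(A)-\sum_y q_yH(\rho^A_y)\Big],\label{eq:J}\\
D(A|B)&=I(A:B)-J(A|B),
\end{align}
where the maximum is over POVMs. By concavity of the entropy, rank-one POVMs suffice. For a pure state of $ABE$, we have the Koashi-Winter relation~\cite{KW} and the trade-off of Ref.~\cite{Xi},
\begin{align}
E_F(A:E)+J(A|B)&=S(A),\label{eq:KW}\\
D(A|B)+J(E|B)&=S(B),\label{eq:Xi}
\end{align}
where $E_F$ is the entanglement of formation. For every state of $ABC$, strong subadditivity~\cite{LR} gives
\begin{equation}
S(B|A)+S(B|C)\ge0.\label{eq:WM}
\end{equation}

The subentropy of a state $\sigma$ on $\mathbb C^d$ with eigenvalues $\lambda_i$ is~\cite{JRW}
\begin{equation}
Q(\sigma)=-\sum_{i=1}^d\frac{\lambda_i^d\ln\lambda_i}{\prod_{j\ne i}(\lambda_i-\lambda_j)},\label{eq:Q}
\end{equation}
extended by continuity. We write $Q(B)=Q(\rho^B)$. The subentropy depends only on the nonzero eigenvalues and vanishes exactly on pure states. It is less than $1-\gamma\approx0.423$, where $\gamma$ is Euler's constant~\cite{JRW,DDJB}.

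We need two known representations. With $d\psi$ the uniform probability measure on unit vectors and $|\phi\rangle$ any unit vector~\cite{JRW,DDJB},
\begin{equation}
Q(\sigma)=d\int\big[\eta(\langle\psi|\sigma|\psi\rangle)-\eta(|\langle\psi|\phi\rangle|^2)\big]\,d\psi.\label{eq:Qhaar}
\end{equation}
With $g$ a standard complex Gaussian vector, normalized by $\E\,gg^\dagger=I$ (see Ref.~\cite{MS} or Lemma~3 of Ref.~\cite{Patil}),
\begin{equation}
Q(\sigma)=1-\gamma+\E\,\eta(g^\dagger\sigma g).\label{eq:Qgauss}
\end{equation}

\section{The upper bound of shared quantum discord}
\label{sec:main}

\subsection{Classical correlation from a random measurement}

Given $\rho^{AB}$, we restrict $\mathcal H_B$ to the support of $\rho^B$ and call its dimension $d$. Let $\bar J(A|B)$ be the average of the bracket in Eq.~(\ref{eq:J}) over a Haar-random orthonormal basis of $\mathcal H_B$, and put $\bar D(A|B)=I(A:B)-\bar J(A|B)$. Clearly $D(A|B)\le\bar D(A|B)$.

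Write a purification of $\rho^{AB}$ as
\begin{equation}
|\Psi\rangle=\sum_{i=1}^d\sum_{a,b}(K_i)_{ab}\,|a\rangle^A|i\rangle^B|b\rangle^E.\label{eq:purif}
\end{equation}
Then
\[
\rho^A=\sum_iK_iK_i^\dagger,\qquad(\rho^E)^{\mathsf T}=\sum_iK_i^\dagger K_i,
\]
and $\rho^B_{ij}=\Tr K_iK_j^\dagger$. Since $\rho^B$ is invertible, the matrices $K_i$ are linearly independent.

For $z\in\mathbb C^d$, let $X_z=\sum_iz_iK_i$. The outcome $|\bar\psi\rangle$ on $B$ leaves $A$ in the unnormalized state $X_\psi X_\psi^\dagger$. It contributes $e(\psi)$ to the average entropy in Eq.~(\ref{eq:J}), where
\[
e(z)=H(X_zX_z^\dagger)-\eta(\Tr X_zX_z^\dagger).
\]
Because $e(cz)=|c|^2e(z)$, the Haar average of that entropy is $d\int e(\psi)\,d\psi=\E\,e(g)$. Using Eq.~(\ref{eq:Qgauss}), we obtain
\begin{equation}
\bar J(A|B)=S(A)+Q(B)-(1-\gamma)-\E\,H(X_gX_g^\dagger).\label{eq:Jbar}
\end{equation}

We will bound the last term by varying the covariance of the Gaussian vector. For a $d\times d$ matrix $T$, define
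\begin{equation}
R(T)=\sum_{i,j}T_{ij}K_iK_j^\dagger,\quad C(T)=\sum_{i,j}T_{ij}K_j^\dagger K_i.
\end{equation}
For $T\ge0$, let $\E_T$ be the expectation over $z=T^{1/2}g$, so that $R(T)=\E_TX_zX_z^\dagger$ and $C(T)=\E_TX_z^\dagger X_z$. We introduce
\begin{align}
F_K(T)={}&\tfrac12H(R(T))+\tfrac12H(C(T))\nonumber\\
&-\E_TH(X_zX_z^\dagger)-(1-\gamma)\Tr R(T).\label{eq:F}
\end{align}
Since $S(E)=S(AB)$, Eq.~(\ref{eq:Jbar}) becomes
\begin{equation}
F_K(I)=S(B)-Q(B)-\tfrac12S(B|A)-\bar D(A|B).\label{eq:FI}
\end{equation}

The definition of $F_K$ makes sense for any linearly independent family $K=(K_i)$, normalized or not. If $V$ is a $d\times r$ matrix of rank $r$, then the family $K'_k=\sum_iV_{ik}K_i$ is again linearly independent. Substituting $z=Vz'$ gives
\begin{equation}
F_K(VTV^\dagger)=F_{K'}(T)\label{eq:cov}
\end{equation}
for all $r\times r$ matrices $T\ge0$. The same rule holds for $R$ and $C$.

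\subsection{An upper bound of quantum discord in terms of subentropy}

\begin{theorem}\label{thm:main}
Every finite-dimensional state $\rho^{AB}$ satisfies
\begin{equation}
D(A|B)\le\bar D(A|B)\le S(B)-Q(B)-\tfrac12S(B|A).\label{eq:main}
\end{equation}
The second inequality is an equality if and only if
\begin{equation}
\rho^{AB}=\sum_xp_x|x\rangle\langle x|\otimes|\phi_x\rangle\langle\phi_x|\label{eq:cq}
\end{equation}
for some probabilities $p_x$, orthonormal vectors $|x\rangle$ and unit vectors $|\phi_x\rangle$. Both inequalities are equalities if and only if $\rho^B$ is pure.
\end{theorem}

The idea is that $F_K$ vanishes on matrices of rank one and is superharmonic for a suitable elliptic operator. We need two lemmas. The first is a matrix inequality that couples $A$ to the environment.

\begin{lemma}\label{lem:matrix}
Let $K_1,\dots,K_d$ be matrices of the same size, and put $R=\sum_iK_iK_i^\dagger$ and $C=\sum_iK_i^\dagger K_i$. Define
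\begin{align*}
\alpha&=\int_0^\infty\Tr\Big[\Big(\sum_iK_i^\dagger(R+u)^{-1}K_i\Big)^2\Big]du,\\
\beta&=\int_0^\infty\Tr\Big[\Big(\sum_iK_i(C+u)^{-1}K_i^\dagger\Big)^2\Big]du.
\end{align*}
Then $\alpha+\beta\ge2\Tr R$. Equality implies $RK_i=K_iC$ for all $i$.
\end{lemma}

\begin{proof}
Restrict to the supports of $R$ and $C$ and use their eigenbases, with eigenvalues $r_a>0$ and $c_b>0$. The numbers $p_{ab}=\sum_i|(K_i)_{ab}|^2$ satisfy $\sum_bp_{ab}=r_a$ and $\sum_ap_{ab}=c_b$. Let
\begin{equation}
\ell(r,c)=\int_0^\infty\frac{du}{(r+u)(c+u)}\ge\frac2{r+c}.\label{eq:logmean}
\end{equation}
The inequality follows from $(r+u)(c+u)\le(u+\frac{r+c}2)^2$, and it is strict unless $r=c$.

The Hermitian matrix $Y=\sum_iK_i^\dagger(R+u)^{-1}K_i$ has diagonal entries $y_b=\sum_ap_{ab}/(r_a+u)$. With $w_b=c_b/(c_b+u)$, we have
\[
\Tr Y^2\ge\sum_by_b^2\ge\sum_b(2y_bw_b-w_b^2).
\]
We integrate over $u$ and use $\int_0^\infty w_b^2\,du=c_b$. This gives
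\[
\alpha\ge2\sum_{a,b}p_{ab}\,c_b\,\ell(r_a,c_b)-\Tr R.
\]
The same argument applied to the matrices $K_i^\dagger$ gives
\[
\beta\ge2\sum_{a,b}p_{ab}\,r_a\,\ell(r_a,c_b)-\Tr R.
\]
Adding these and using Eq.~(\ref{eq:logmean}), we get
\[
\alpha+\beta\ge4\sum_{a,b}p_{ab}-2\Tr R=2\Tr R.
\]
Equality forces $r_a=c_b$ whenever $p_{ab}>0$, which means $RK_i=K_iC$ for all $i$.
\end{proof}

Let $\{G_\mu\}$ be a basis of the Hermitian $d\times d$ matrices with $\Tr G_\mu G_\nu=\delta_{\mu\nu}$. Completeness gives
\begin{equation}
\sum_\mu(G_\mu)_{ij}\overline{(G_\mu)_{kl}}=\delta_{ik}\delta_{jl},\qquad\sum_\mu G_\mu^2=d\,I.\label{eq:complete}
\end{equation}
For a smooth function $f$ on the cone $T>0$, define
\begin{equation}
Lf(T)=\sum_\mu\frac{\partial^2}{\partial t^2}f\big(T+t\,T^{1/2}G_\mu T^{1/2}\big)\Big|_{t=0}.
\end{equation}
This operator is suggested by the realization of a uniform measurement as a sequence of weak isotropic measurements~\cite{Iso}, although the proof does not use that picture.

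\begin{lemma}\label{lem:super}
For any linearly independent family $K$, the following statements hold.
\begin{enumerate}
\item $F_K$ is continuous and homogeneous of degree one on $T\ge0$, and smooth on $T>0$.
\item $F_K(T)=0$ if $T$ has rank one.
\item $LF_K(T)\le0$ for $T>0$. Equality implies $R(T)K_i=K_iC(T)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $z\mapsto H(X_zX_z^\dagger)$ is continuous and grows at most polynomially. Its Gaussian expectation is therefore continuous on $T\ge0$ by dominated convergence. It is smooth on $T>0$, where we may differentiate the density
\[
\varphi_T(z)=\pi^{-d}(\det T)^{-1}e^{-z^\dagger T^{-1}z}
\]
under the integral. The other terms of $F_K$ are continuous. They are smooth for $T>0$ because the supports of $R(T)$ and $C(T)$ are constant there. For $s>0$,
\begin{equation}
H(sY)=sH(Y)-s\ln s\,\Tr Y.\label{eq:scale}
\end{equation}
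Since $\Tr R(T)=\Tr C(T)=\E_T\Tr X_zX_z^\dagger$, the logarithmic terms cancel in $F_K(sT)$. This proves the first statement.

If $T=vv^\dagger$, then $z=\zeta v$ with $\zeta$ a standard complex Gaussian number. Since $\E|\zeta|^2\ln|\zeta|^2=1-\gamma$, Eq.~(\ref{eq:scale}) gives
\[
\E_TH(X_zX_z^\dagger)=H(R(T))-(1-\gamma)\Tr R(T).
\]
Moreover, $R(T)=X_vX_v^\dagger$ and $C(T)=X_v^\dagger X_v$ have the same nonzero eigenvalues. This proves the second statement.

For the third, Eq.~(\ref{eq:cov}) with $V=T^{1/2}$ gives $LF_K(T)=LF_{K'}(I)$, and $K'$ spans the same space as $K$. So it suffices to take $T=I$. Write $R=R(I)$, $C=C(I)$ and $M_u=(R+u)^{-1}$. For Hermitian $P$ supported on the support of $R$, the integral formula for the derivative of the logarithm gives
\[
\frac{\partial^2}{\partial t^2}H(R+tP)\Big|_{t=0}=-\int_0^\infty\Tr(PM_uP^\dagger M_u)\,du.
\]
Take $P=R(G_\mu)$ and sum over $\mu$. By Eq.~(\ref{eq:complete}), the integrand becomes
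\[
\sum_{i,j}\Tr(K_iK_j^\dagger M_uK_jK_i^\dagger M_u)=\Tr\Big[\Big(\sum_iK_i^\dagger M_uK_i\Big)^2\Big].
\]
Hence $L$ applied to $H(R(T))$ gives $-\alpha$ at $T=I$. In the same way, $H(C(T))$ gives $-\beta$. The linear term in Eq.~(\ref{eq:F}) gives zero.

It remains to treat the Gaussian term. The first two derivatives of $\ln\varphi_{I+tG}(z)$ at $t=0$ are $\Tr[G(zz^\dagger-I)]$ and $\Tr G^2-2z^\dagger G^2z$. With $s=z^\dagger z$, summation over the basis gives $L\varphi_T(z)|_{T=I}=q(s)\varphi_I(z)$, where
\begin{align*}
q(s)&=\Tr[(zz^\dagger-I)^2]+d^2-2ds\\
&=s^2-2(d+1)s+d(d+1).
\end{align*}
Under $\varphi_I$, we have $z=\sqrt s\,\psi$, where $\psi$ is a uniform unit vector independent of $s$, and $\E s^p=\Gamma(d+p)/\Gamma(d)$. It follows that
\[
\E[s^pq(s)]=p(p-1)\frac{\Gamma(d+p)}{\Gamma(d)}.
\]
The value and the derivative at $p=1$ are $\E[s\,q(s)]=0$ and $\E[s\ln s\;q(s)]=d$. By Eq.~(\ref{eq:scale}),
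\[
\E_I\big[q(s)H(X_zX_z^\dagger)\big]=-d\int\Tr X_\psi X_\psi^\dagger\,d\psi=-\Tr R.
\]
Altogether,
\begin{equation}
LF_K(I)=\Tr R-\tfrac12(\alpha+\beta),
\end{equation}
and the third statement follows from Lemma~\ref{lem:matrix}.
\end{proof}

The operator $L$ has no terms of order below two. Its principal symbol at $T$ is the quadratic form $Y\mapsto\Tr(YTYT)$ on Hermitian matrices, which is continuous in $T$ and positive definite for $T>0$. Thus $L$ is locally uniformly elliptic on the connected open cone $T>0$. Hopf's strong maximum principle (Theorem~3.5 of Ref.~\cite{GT}) then applies in the following form: if a smooth function on this cone satisfies $f\ge0$ and $Lf\le0$, and vanishes at one point, then it vanishes everywhere.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The inequality.} By Eq.~(\ref{eq:FI}), it is enough to show that $F_K\ge0$. Let $m$ be the minimum of $F_K$ over the $d\times d$ density matrices. Write a minimizer as $VV^\dagger$, where $V$ is a $d\times r$ matrix of rank $r$. For $r\times r$ matrices $T\ge0$, put
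\[
f(T)=F_K(VTV^\dagger)-m\Tr(VTV^\dagger).
\]
By homogeneity $f\ge0$, and $f(I)=0$. By Eq.~(\ref{eq:cov}) and Lemma~\ref{lem:super}, $Lf\le0$ on $T>0$, with $L$ taken in dimension $r$. Hopf's principle and continuity give $f(T)=0$ for all $T\ge0$. For $T$ of rank one, the first term of $f$ vanishes and the trace is positive. Hence $m=0$, which proves Eq.~(\ref{eq:main}).

\emph{Equality for $\bar D$.} A state of the form (\ref{eq:cq}) has $S(B|A)=0$. For a measurement in the basis $\{|e_k\rangle\}$, the bracket in Eq.~(\ref{eq:J}) is the classical mutual information
\begin{equation}
\sum_k\Big[\eta(\langle e_k|\rho^B|e_k\rangle)-\sum_xp_x\,\eta(|\langle e_k|\phi_x\rangle|^2)\Big].\label{eq:info}
\end{equation}
Its Haar average is $Q(B)$ by Eq.~(\ref{eq:Qhaar}), so equality holds.

Conversely, suppose that $F_K(I)=0$. Hopf's principle shows that $F_K$ vanishes identically, so $LF_K=0$. By Lemma~\ref{lem:super}, $R(T)K_i=K_iC(T)$ for all $T>0$. Positive definite matrices span all matrices, and therefore
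\begin{equation}
K_iK_j^\dagger K_k=K_kK_j^\dagger K_i\quad\text{for all }i,j,k.\label{eq:triple}
\end{equation}
This is a criterion for a simultaneous Schmidt decomposition~\cite{HH}, and we include the short argument. Equation~(\ref{eq:triple}) and its adjoint give
\[
K_iK_j^\dagger K_kK_l^\dagger=K_kK_j^\dagger K_iK_l^\dagger=K_kK_l^\dagger K_iK_j^\dagger.
\]
So the matrices $K_iK_j^\dagger$ form a commuting family closed under adjoints. Let $\{|x\rangle\}$ be a common orthonormal eigenbasis in the support of $\rho^A$, and let $\lambda_{ij}(x)$ be the eigenvalues. The vectors $v_{x,i}=K_i^\dagger|x\rangle$ belonging to different $x$ are orthogonal.

For each $x$, choose $l$ with $\lambda_{ll}(x)>0$. Applying the identity $K_j^\dagger K_lK_l^\dagger=K_l^\dagger K_lK_j^\dagger$ to $|x\rangle$ gives $\lambda_{ll}(x)v_{x,j}=\lambda_{lj}(x)v_{x,l}$. Thus all $v_{x,j}$ are multiples of one unit vector $|x'\rangle$. Consequently $K_i=\sum_xk_i(x)|x\rangle\langle x'|$ for some numbers $k_i(x)$, with orthonormal $|x'\rangle$. Tracing out $E$ in Eq.~(\ref{eq:purif}) gives Eq.~(\ref{eq:cq}).

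\emph{Equality for $D$.} If $\rho^B$ is pure, all three members of Eq.~(\ref{eq:main}) vanish. Suppose that both inequalities are equalities and that $d\ge2$. Then $\rho^{AB}$ has the form (\ref{eq:cq}), say with $p_1>0$, and $J(A|B)=\bar J(A|B)$. The continuous function (\ref{eq:info}) of the basis never exceeds its average, so it is constant.

Take a basis with $|e_2\rangle=|\phi_1\rangle$, and rotate $|e_1\rangle$ and $|e_2\rangle$ into each other by a real angle $t$. Every term in Eq.~(\ref{eq:info}) whose argument is nonzero at $t=0$ is smooth near $t=0$. This includes the terms containing $\rho^B$, which is invertible. Each remaining argument has the form $b\sin^2t$ with $b\ge0$, and $b=1$ occurs for $k=x=1$. Hence the expression (\ref{eq:info}) is a smooth function plus $c\sin^2t\,\ln\sin^2t$, with $c\ge p_1>0$. It is not twice differentiable at $t=0$, so it cannot be constant. This contradiction completes the proof.
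\end{proof}

Theorem~\ref{thm:main} improves the bound $D(A|B)\le S(B)$ whenever $S(B|A)>-2Q(B)$. Its equality condition shows that the ensembles of pure states considered in Ref.~\cite{JRW} are precisely the extremal cases for the random measurement.

\subsection{A trade-off between the discords of several parties}

We can now answer the question raised in the Introduction.

\begin{theorem}\label{thm:share}
Every finite-dimensional state $\rho^{ABC}$ satisfies
\begin{equation}
D(A|B)+D(C|B)\le2\,[S(B)-Q(B)],\label{eq:mono}
\end{equation}
and the inequality is strict unless $\rho^B$ is pure. For every fixed $\rho^B$ and every $n\ge2$,
\begin{equation}
\sup\frac1n\sum_{k=1}^nD(A_k|B)=S(B)-Q(B),\label{eq:sup}
\end{equation}
where the supremum is over all finite-dimensional extensions $\rho^{A_1\cdots A_nB}$ of $\rho^B$. It is approached by fully separable states in which all $n$ discords are equal.
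\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\rho^{AB}$ and to $\rho^{CB}$, add the results, and use Eq.~(\ref{eq:WM}). This gives Eq.~(\ref{eq:mono}) and its strictness. Averaging over all pairs of parties gives the upper bound in Eq.~(\ref{eq:sup}).

For the lower bound, we discretize the Scrooge ensemble~\cite{JRW} of $\sigma=\rho^B$. Take a sequence of finitely supported probability measures on the unitary group that converges weakly to the Haar measure. Draw a unitary from such a measure and choose one of its columns uniformly. This gives a finite ensemble $\{w_x,|\psi_x\rangle\}$ with average $I/d$, and these ensembles converge weakly to $d\psi$. Define
\begin{equation}
\rho=d\sum_xw_x\,(|x\rangle\langle x|)^{\otimes n}\otimes\sqrt\sigma\,|\psi_x\rangle\langle\psi_x|\sqrt\sigma.\label{eq:scrooge}
\end{equation}
This fully separable state extends $\sigma$ and is symmetric in the $n$ parties. It has $I(A_k:B)=S(B)$.

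Let $\{|m_y\rangle\langle m_y|\}$ be any rank-one POVM on $B$. Write $\sqrt\sigma|m_y\rangle=\sqrt{q_y}\,|\phi_y\rangle$ with unit vectors $|\phi_y\rangle$. The joint distribution of $x$ and $y$ is $d\,w_xq_y|\langle\psi_x|\phi_y\rangle|^2$. Its marginals are $d\,w_x\langle\psi_x|\sigma|\psi_x\rangle$ and $q_y$, so its mutual information is
\[
\sum_yq_y\;d\sum_xw_x\big[\eta(\langle\psi_x|\sigma|\psi_x\rangle)-\eta(|\langle\psi_x|\phi_y\rangle|^2)\big].
\]
The functions $\psi\mapsto\eta(|\langle\psi|\phi\rangle|^2)$, indexed by unit vectors $\phi$, form a compact set in the supremum norm. Weak convergence is therefore uniform in $\phi$. By Eq.~(\ref{eq:Qhaar}), the mutual information tends to $Q(\sigma)$ uniformly over all rank-one POVMs. Hence $J(A_k|B)\to Q(B)$ and $D(A_k|B)\to S(B)-Q(B)$.
\end{proof}

Since $Q(B)<1-\gamma$, any number of parties can simultaneously come within $0.61$ bit of the bound $S(B)$. On the other hand, at most one of them can come closer than $Q(B)$. A party that does so must hold distillable entanglement.

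\begin{corollary}
The distillable entanglement of a finite-dimensional state $\rho^{AB}$ satisfies
\begin{equation}
E_D(A:B)\ge2\,[D(A|B)-S(B)+Q(B)].\label{eq:ED}
\end{equation}
For fixed $\rho^B$ and arbitrary finite-dimensional $A$, the supremum of $D(A|B)$ over undistillable states is $S(B)-Q(B)$. The same is true for states with positive partial transpose.
\end{corollary}

\begin{proof}
The hashing inequality~\cite{DW} states that $E_D(A:B)\ge-S(B|A)$. Together with Theorem~\ref{thm:main}, it gives Eq.~(\ref{eq:ED}). States with positive partial transpose are undistillable~\cite{HHH}, and they include the separable states (\ref{eq:scrooge}) with $n=1$, which approach the stated value.
\end{proof}

Thus bound entanglement cannot raise the discord above the supremum for separable states with the same $\rho^B$.

There is also a formulation for channels. For a channel $\mathcal N$, let $\chi(\mathcal N,\sigma)$ be the largest Holevo information at the output over input ensembles with average $\sigma$. Let $\mathcal N^c$ be the complementary channel.

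\begin{corollary}
For every finite-dimensional state $\sigma$,
\begin{equation}
\inf_{\mathcal N}\,\big[\chi(\mathcal N,\sigma)+\chi(\mathcal N^c,\sigma)\big]=2Q(\sigma),\label{eq:hiding}
\end{equation}
where the infimum is over channels with finite-dimensional output. Moreover, every finite-dimensional state $\rho^{AE}$ satisfies
\begin{equation}
E_F(A:E)\le\tfrac12[S(A)+S(E)]-Q(AE).\label{eq:EF}
\end{equation}
\end{corollary}

\begin{proof}
For a pure state of $ABE$, Eqs.~(\ref{eq:Xi}) and (\ref{eq:mono}) give
\begin{equation}
J(A|B)+J(E|B)\ge2Q(B).\label{eq:JJ}
\end{equation}
Using Eq.~(\ref{eq:KW}) for both terms, together with $Q(B)=Q(AE)$, we obtain Eq.~(\ref{eq:EF}).

Now let $B$ purify $\sigma$, and apply a Stinespring isometry of $\mathcal N$ with outputs $A$ and $E$. Measurements on $B$ produce exactly the input ensembles with average $\sigma$. Hence $J(A|B)=\chi(\mathcal N,\sigma)$ and $J(E|B)=\chi(\mathcal N^c,\sigma)$, and Eq.~(\ref{eq:JJ}) gives the lower bound in Eq.~(\ref{eq:hiding}). Every pure state of $ABE$ with this marginal on $B$ arises from some channel. The state (\ref{eq:scrooge}) with $n=1$ has a purification in which $E$ holds a copy of $x$. It is symmetric in $A$ and $E$, so both terms tend to $Q(\sigma)$.
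\end{proof}

\subsection{A measured qubit}

Let $B$ be a qubit with eigenvalues $\lambda$ and $1-\lambda$. Equation~(\ref{eq:Q}) gives
\begin{equation}
S(B)-Q(B)=\frac{\lambda(1-\lambda)}{2\lambda-1}\ln\frac{\lambda}{1-\lambda}.
\end{equation}
Since the logarithmic mean is at least the geometric mean, this is at most $\sqrt{\lambda(1-\lambda)}\le\frac12$. It equals $\frac12$ at $\lambda=\frac12$. Therefore, for all finite-dimensional $A$ and $C$,
\begin{equation}
D(A|B)+D(C|B)<1\ \text{nat}\approx1.443\ \text{bits},
\end{equation}
and the constant is optimal.

Finally, we show by an example that the coefficient $\frac12$ in Theorem~\ref{thm:main} is forced. Let $\mathcal H_A$ and $\mathcal H_E$ be the spaces of $N$ and $N-1$ bosons in two modes. In Eq.~(\ref{eq:purif}), take
\[
K_i=\frac{a_i^\dagger}{\sqrt{N(N+1)}},\qquad i=1,2,
\]
where $a_i^\dagger$ are the creation operators. This is the state associated with the optimal $1\to N$ qubit cloner~\cite{GM}. The marginals of $A$, $B$ and $E$ are maximally mixed, with dimensions $N+1$, $2$ and $N$. Thus
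\[
S(B|E)=-S(B|A)=\delta,\qquad\delta=\ln(1+1/N).
\]

For every unit vector $\psi$, the matrix $X_\psi$ is proportional to the creation operator of a single mode. Each rank-one outcome on $B$ therefore leaves both $A$ and $E$ with the nonzero eigenvalues $2m/[N(N+1)]$, $m=1,\dots,N$. The Euler-Maclaurin formula gives
\[
\sum_{m=1}^Nm\ln m=\frac{N(N+1)}2\ln N-\frac{N^2}4+O(\ln N),
\]
so the entropy of this spectrum is
\[
h_N=\ln\frac{N+1}2+\frac12-\frac\delta2+o(\delta)
\]
as $N\to\infty$. We have $J(A|B)=\ln(N+1)-h_N$ and $J(E|B)=\ln N-h_N$. By Eq.~(\ref{eq:Xi}),
\begin{align}
D(A|B)&=\tfrac12+\tfrac12\delta+o(\delta),\\
D(E|B)&=\tfrac12-\tfrac12\delta+o(\delta).
\end{align}
Suppose that $D(A|B)\le S(B)-Q(B)-\kappa S(B|A)$ holds for all states with $\rho^B=I/2$. Applied to $\rho^{AB}$ for large $N$, it requires $\kappa\ge\frac12$. Applied to $\rho^{EB}$, it requires $\kappa\le\frac12$. Hence $\kappa=\frac12$ is the only possible coefficient.

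\section{Conclusion}
\label{sec:conclusion}

We have determined how much discord a finite-dimensional measured system can have with several parties at once. One party can reach $S(B)$, while the supremum of the average for two or more parties is $S(B)-Q(B)$. The same value is the supremum of the discord over undistillable states with the given marginal. Both results, and the optimal no-hiding relation (\ref{eq:hiding}), follow from one inequality for bipartite states, for which we have also found the equality conditions.

Our results fix the supremum of $D(A|B)+D(C|B)$, but not the whole region of possible pairs of discords. For a maximally mixed qubit, the cloning states run from the saturating case of Ref.~\cite{Xi} at $N=1$ to the symmetric point as $N\to\infty$. We do not know whether the intermediate ones lie on the boundary of that region.

\begin{thebibliography}{99}
\bibitem{OZ} H. Ollivier and W. H. Zurek, Phys. Rev. Lett. \textbf{88}, 017901 (2001).
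\bibitem{HV} L. Henderson and V. Vedral, J. Phys. A \textbf{34}, 6899 (2001).
\bibitem{Modi} K. Modi, A. Brodutch, H. Cable, T. Paterek, and V. Vedral, Rev. Mod. Phys. \textbf{84}, 1655 (2012).
\bibitem{SAPB} A. Streltsov, G. Adesso, M. Piani, and D. Bru\ss, Phys. Rev. Lett. \textbf{109}, 050503 (2012).
\bibitem{RF} X.-J. Ren and H. Fan, arXiv:1111.5163.
\bibitem{Xi} Z. Xi, X.-M. Lu, X. Wang, and Y. Li, Phys. Rev. A \textbf{85}, 032109 (2012); arXiv:1111.3837.
\bibitem{JRW} R. Jozsa, D. Robb, and W. K. Wootters, Phys. Rev. A \textbf{49}, 668 (1994).
\bibitem{HF} M.-L. Hu and H. Fan, Phys. Rev. A \textbf{88}, 014105 (2013).
\bibitem{BP} S. L. Braunstein and A. K. Pati, Phys. Rev. Lett. \textbf{98}, 080502 (2007).
\bibitem{Mask} K. Modi, A. K. Pati, A. Sen(De), and U. Sen, Phys. Rev. Lett. \textbf{120}, 230501 (2018).
\bibitem{KSW} D. Kretschmann, D. Schlingemann, and R. F. Werner, IEEE Trans. Inf. Theory \textbf{54}, 1708 (2008).
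\bibitem{HW} P. Hayden and A. Winter, IEEE Trans. Inf. Theory \textbf{58}, 4914 (2012).
\bibitem{LM} M.-S. Li and K. Modi, Phys. Rev. A \textbf{102}, 022418 (2020).
\bibitem{BL} C.-M. Bai and Y. Luo, arXiv:2612.03461.
\bibitem{KW} M. Koashi and A. Winter, Phys. Rev. A \textbf{69}, 022309 (2004).
\bibitem{LR} E. H. Lieb and M. B. Ruskai, J. Math. Phys. \textbf{14}, 1938 (1973).
\bibitem{DDJB} N. Datta, T. Dorlas, R. Jozsa, and F. Benatti, J. Math. Phys. \textbf{55}, 062203 (2014); arXiv:1310.1312.
\bibitem{MS} M. McGinley and T. Schuster, arXiv:2511.17172.
\bibitem{Patil} P. Patil, arXiv:2611.30220.
\bibitem{Iso} E. Shojaee, C. S. Jackson, C. A. Riofr\'{\i}o, A. Kalev, and I. H. Deutsch, Phys. Rev. Lett. \textbf{121}, 130404 (2018).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order} (Springer, Berlin, 2001).
\bibitem{HH} T. Hiroshima and M. Hayashi, Phys. Rev. A \textbf{70}, 030302(R) (2004).
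\bibitem{DW} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207 (2005).
\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{80}, 5239 (1998).
\bibitem{GM} N. Gisin and S. Massar, Phys. Rev. Lett. \textbf{79}, 2153 (1997).
\end{thebibliography}

\end{document}
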